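# Two Branches Suffice: Joint Return Covariances Set the Cost of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distributional reinforcement learning models the dependence between the returns of different actions under shared randomness. The value of a policy depends only on marginals, so this dependence has mainly served secondary objectives. We show that it governs the statistical cost of learning a near-optimal policy.

Consider a discounted problem with $S$ states, $A$ actions and effective horizon $H$. Suppose that changing one action of the optimal policy, with the random seeds held fixed, changes the return by an amount with variance at most $\tau^2$. If two state-action pairs can be simulated on one seed, the minimax number of queries for accuracy $\varepsilon$ is $SAH^2\min\{\tau^2,H\}/\varepsilon^2$, up to logarithms and an additive term of order $1/\varepsilon$. The algorithm runs in polynomial time, works for every coupling and does not know $\tau$. More branches per seed cannot improve the rate, and simulating all state-action pairs on every seed can be worse by a factor $H$.

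We also give an online algorithm whose regret scales with the variance of return differences. When distinct states have independent noise, it attains the optimal leading term, up to logarithms, from one counterfactual action per step.

## 1 Introduction

Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from sampled transitions. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. With independent samples from a generative model, the minimax cost of an $\varepsilon$-optimal policy is $\widetilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018; Zurek & Chen, 2026). Finer guarantees use the variance of returns or of next-state values (Zanette & Brunskill, 2019; Khamaru et al., 2021; Zhang et al., 2024). These variances are marginal quantities, and they include noise that affects all actions alike.

**Joint distributional RL.** The paper *Beyond Marginals* (Anonymous, n.d.) proposes to learn the joint law of the returns of all actions at a state. It collects two outcomes per step by rewinding the random number generator, and applies the learned covariances to safety, interpretability and energy cost. Kaya et al. (2026a;b) develop convergent evaluation and control recursions for such laws. These works leave open whether the joint structure makes an optimal policy cheaper to learn, and by how much.

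### 1.1 Motivation

Two examples show the possible gain and the difficulty of obtaining it.

**Example 1.** The first action selects one of two absorbing states. At time $t$ they pay $U_t+\mu$ and $U_t$, where $U_t$ is a common shock. Independent samples need order $1/\mu^2$ draws to find the sign of $\mu$. One seed, run at both states, reveals it.

**Example 2.** An inventory level $s\in\{0,\dots,d\}$, with $d=\lceil H\rceil$, starts at $0$. One action raises it by one and the others lower it by one, within these limits. For $\tau^2\le 1/H$, the reward is
$$\frac12+\frac{\tau\sqrt H}{2}\,\frac sd\,U_t,\qquad U_t\in\{-1,1\},\quad \mathbb EU_t=\mu\approx 0 .$$
It is optimal either to always raise or to always lower. Changing one decision shifts all later levels by at most two, so the change in return has variance at most $\tau^2$. Yet the return difference of the two candidate policies has variance of order $H^2\tau^2$.

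Single decisions can thus be easy to compare while whole policies are hard to compare. We show that a suitable choice of pairs avoids this accumulation of noise.

### 1.2 Contribution

- We bound the sample complexity of control by the covariance of the optimal policy's joint returns, using two branches per seed (Theorem 1). Nothing is assumed about the covariances of other policies.
- We prove regret bounds in terms of the variance of return differences, without access to arbitrary states (Theorem 2).
- We prove a lower bound that allows unlimited replays and matches Theorem 1. We also show that sharing seeds among all state-action pairs, or only within states, is suboptimal in general (Theorem 3).

## 2 Learning to Act from Joint Returns

### 2.1 The Gap Variance

**Assumption 1.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, $A\ge2$, rewards lie in $[0,1]$, and $\gamma\in[1/2,1)$.

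Write $\mathcal X=\mathcal S\times\mathcal A$ and $n=SA$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 1** (Joint MDP). A joint MDP consists of a random seed $U$, a reward map $r(x,U)$ and a next-state map $f(x,U)$, for $x\in\mathcal X$. The learner knows none of these and never sees a seed. A *call* evaluates $r$ and $f$ at one $x$ on one seed. A *paired query* makes two calls on the same fresh seed. The joint MDP is *local* if the tables $(r(s,a,U),f(s,a,U))_{a\in\mathcal A}$ are independent across states $s$.

Locality is the one-step coupling regime of Kaya et al. (2026a). We assume it only where stated.

Let $P,\bar r,V^*,Q^*$ be the marginal kernel, mean reward and optimal values. Put $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and fix any deterministic stationary optimal policy $\pi^*$.

All returns are defined on one i.i.d. sequence $U_0,U_1,\dots$. A *strategy* $\pi$ starts from $s_0$ and chooses $a_t$ using $U_0,\dots,U_{t-1}$ and auxiliary randomness independent of the seeds. With $x_t=(s_t,a_t)$, write
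$$Z^\pi=\sum_{t\ge0}\gamma^tr(x_t,U_t),\qquad \pi[F]=\mathbb E\sum_{t\ge0}\gamma^tF(x_t),\qquad \ell(\pi)=V^*(s_0)-\mathbb EZ^\pi .$$
We call $\ell(\pi)$ the *loss*. For a learned strategy, these quantities are computed on fresh seeds with the data held fixed.

**Definition 2** (Gap variance). Let $Z^*(s,a)$ be the return of taking $a$ at $s$ and then following $\pi^*$. Let $\Sigma^*(s)$ be the covariance matrix of $(Z^*(s,a))_a$. With $a^*=\pi^*(s)$, define
$$\sigma^2(s,a)=\operatorname{Var}\big(Z^*(s,a^*)-Z^*(s,a)\big)=\Sigma^*(s)_{a^*a^*}+\Sigma^*(s)_{aa}-2\Sigma^*(s)_{aa^*}.$$

We state consequences for any $\tau,\lambda\ge0$ such that
$$\sigma^2(x)\le\tau^2+\lambda\Delta(x)\quad\text{for all }x.\tag{1}$$
One can always take $\tau=\max_x\sigma(x)$ and $\lambda=0$. The algorithms know neither number.

**How do gap variances relate to single transitions?** Define
$$\xi(x,U)=r(x,U)+\gamma V^*(f(x,U))-Q^*(x),\qquad \rho(x,y)=\|\xi(x,U)-\xi(y,U)\|_{L^2}.$$
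For strategies with trajectories $(x_t)$ and $(y_t)$, put $\mathcal E(\pi,\pi')=\mathbb E\sum_t\gamma^{2t}\rho(x_t,y_t)^2$. Let $\pi^j$ follow $\pi$ for $j$ steps and $\pi^*$ afterwards.

**Proposition 1.** For all strategies $\pi,\pi'$:

1. $\ell(\pi)=\pi[\Delta]$, and $\mathcal E(\pi,\pi')\le2\operatorname{Var}(Z^\pi-Z^{\pi'})+2H^2(\ell(\pi)+\ell(\pi'))$.
2. $\mathcal E(\pi^j,\pi^{j+1})=\gamma^{2j}\,\mathbb E\sigma^2(x_j)$.
3. $\mathcal E(\pi,\pi^*)\le H\pi[\sigma^2]$. In a local joint MDP, $\mathcal E(\pi,\pi^*)\le2\pi[\sigma^2]$.

### 2.2 Paired Regression

For $z=(x,y)\in\mathcal X^2$, let $b_z=\mathbf 1_x-\mathbf 1_y$ if $x\ne y$, and $b_z=\mathbf 1_x$ if $x=y$. Given a reference $V:\mathcal S\to[0,H]$, a paired query at $z$ yields
$$Y=b_z^\top\big(r(\cdot,U)+\gamma V(f(\cdot,U))\big)\in[-H,H].$$
Its mean is $b_z^\top q$, where $q=\bar r+\gamma PV$. Denote its standard deviation by $\rho_V(z)$. From sample means $\bar Y_z$ and weights $c_z\ge0$, form
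$$\Lambda=\frac{I}{nH^2}+\sum_zc_zb_zb_z^\top,\qquad \hat q=\Lambda^{-1}\sum_zc_zb_z\bar Y_z,\qquad R(x,y)=\|\mathbf 1_x-\mathbf 1_y\|_{\Lambda^{-1}}^2,\tag{2}$$
where $\|v\|^2_{\Lambda^{-1}}=v^\top\Lambda^{-1}v$. Given an empirical kernel $\hat P$, solve the Bellman equation
$$\hat Q=\hat q+\gamma\hat P(\hat V-V),\qquad \hat V(s)=\max_a\hat Q(s,a),\tag{3}$$
and let $\hat\pi$ be greedy for $\hat Q$.

For a budget of $N$ paired queries and failure probability $\delta$, set $L=C_0\log(nHN/\delta)$ and $m=\lfloor N/(5n^2)\rfloor$. Throughout, $C_0$ is a large absolute constant and $c_0$ a small one.

**Algorithm 1.**

1. Query each $(x,x)$ $m$ times. Let $\hat P$ and $V$ be the kernel and optimal value function of the empirical MDP.
2. Query each $z$ another $m$ times. Put $\theta_z=\hat\rho_z^2+H^2L/m$, where $\hat\rho_z^2$ is the sample variance of $Y$.
3. Find a distribution $p$ on $\mathcal X^2$ such that $b_z^\top\big(\sum_{z'}p_{z'}b_{z'}b_{z'}^\top/\theta_{z'}\big)^{-1}b_z\le2n\theta_z$ for every $z$.
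4. Draw $m_z=m+\lceil n^2mp_z\rceil$ fresh samples at each $z$. Apply (2) to them with $c_z=c_0m_z/\theta_z$, and return $\hat\pi$ from (3).

Step 3 is feasible, even with $n$ in place of $2n$, by the theorem of Kiefer & Wolfowitz (1960). It takes polynomial time (Khachiyan, 1996).

**Theorem 1** (Sample complexity). In every joint MDP, Algorithm 1 uses at most $N$ paired queries. With probability at least $1-\delta$, for all initial states,
$$\ell(\hat\pi)\le CL\sqrt{\frac{nH}{N}\min\Big\{\hat\pi[\sigma^2],\ \operatorname{Var}(Z^{\hat\pi}-Z^{\pi^*})\Big\}}+\frac{Cn^{5/2}H^4L^2}{N}.$$
Consequently, under (1), the policy is $\varepsilon$-optimal after
$$\widetilde O\left(\frac{nH^2\min\{\tau^2,H\}}{\varepsilon^2}+\frac{nH\lambda+n^{5/2}H^4}{\varepsilon}\right)$$
paired queries.

The proof, in Appendix A, rests on one observation. Step 3 makes $R(x,y)$ at most about $(n/N)\rho(x,y)^2$ for all pairs. Since $R$ is an effective resistance, it satisfies the triangle inequality although it is a squared norm. Along the chain $\pi^0,\pi^1,\dots$ we may therefore add variances in place of standard deviations. This removes the factor $H$ in Proposition 1(3) for every coupling.

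**Remark 1.** The quantity $nH^2\tau^2/\varepsilon^2$ is the cost of estimating $n$ bandit arms of variance $\tau^2$ to accuracy $\varepsilon/H$. One sample of a return gap takes about $H$ paired queries. Estimating all gaps to that accuracy by paired rollouts would thus cost $H$ times more, even with $\pi^*$ given.

## 3 Learning Online

We now remove access to arbitrary states. There are $K$ rounds, with $K$ even. Set $L=C_0\log(nHK/\delta)$ and $T=\lceil HL\rceil$. In round $k$ the learner runs two strategies $\pi_k,\pi_k'$ from a fixed $s_0$ for $T$ steps. Both count toward the regret,
$$\mathrm{Reg}=\sum_{k=1}^K\big(\ell(\pi_k)+\ell(\pi_k')\big).$$
We consider two kinds of feedback.

- **Twin episodes.** The two strategies run in lockstep on the same fresh seeds.
- **Peeks.** The two episodes use independent seeds. At each step the learner names one additional action at the current state. After acting, it sees that action's outcome on the same seed. This is the sampling scheme of *Beyond Marginals*.

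A *pair policy* $\phi:\mathcal S^2\to\mathcal A^2$ controls a twin episode, which visits pairs $z_t=(x_t,y_t)$. Write $\phi[F]=\mathbb E\sum_t\gamma^tF(z_t)$. Let $\ell(\phi)$ be the sum of the losses of its two strategies, and $\mathcal E(\phi)$ their value of $\mathcal E$. We use the same notation for any pair of strategies.

Fix a small absolute constant $\alpha$ and a large one $C_1$, and set
$$B=12H^2\sqrt{nL},\qquad M=\alpha^{-2}TH^3B^2,\qquad N_0=C_1n^2T^3L^2 .$$

**Algorithm 2.** Start with reference $V=0$ and estimated gaps $g=0$. Run phases of $2m$ rounds for $m=1,2,4,\dots$, reducing the last $m$ to fit. In each phase, put $\bar g(x,y)=g(x)+g(y)$ and do the following.

1. *Explore.* For $k=1,\dots,m$, use the samples collected so far in this phase to compute counts $N_k(z)$, sample variances $\hat\rho_k(z)^2$ of $Y$, and an empirical kernel from $\mathcal X^2$ to $\mathcal S^2$ (arbitrary at unvisited pairs). Put
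$$c_k=\frac{c_0N_k}{\hat\rho_k^2+H^2L/N_k}\mathbf 1\{N_k\ge32N_0\},\qquad u_k=\frac{N_0}{N_0+N_k},\qquad w_k=\sqrt{LR_k},$$
where $R_k$ is given by (2) with weights $c_k$. Play a pair policy $\phi_k$ that is optimal in the empirical model for the reward $\alpha^{-1}w_k+Mu_k-\bar g$.
2. *Measure.* Play $\phi_1,\dots,\phi_m$ again. Apply (2) with weights $c_{m+1}$, using the first $\lceil N_{m+1}(z)/32\rceil$ new samples at each $z$ of positive weight. If too few are available, skip the update.
3. *Update.* Solve (3), taking $\hat P(\cdot\mid x)$ to be the first marginal at $(x,x)$ of the final empirical kernel of Step 1. Set $g(s,a)=\hat V(s)-\hat Q(s,a)$, and replace $V$ by $\hat V$ clipped to $[0,H]$.

**How is a pair policy played with peeks?** The first episode executes the first branch and simulates the second. When their states coincide, a peek supplies the simulated branch's transition. Otherwise that transition is drawn from the empirical kernel $\tilde P$ of all real transitions in earlier rounds. The second episode exchanges the roles.

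The count of $z$ is the smaller of its counts in the two kinds of episode. If $x$ and $y$ share a state, the samples at $z=(x,y)$ come from first episodes. Otherwise the $i$th sample joins the $i$th real outcome recorded at $z$ in first episodes with the $i$th one recorded in second episodes.

Below, $\mathsf P$ denotes a universal polynomial in $n,H,L$ that may change between occurrences.

**Theorem 2** (Regret). Algorithm 2 runs in polynomial time. Each of the following holds with probability at least $1-\delta$.

(a) With twin episodes, in every joint MDP,
$$\mathrm{Reg}\le CL^2\sqrt{n\sum_{k=1}^K\operatorname{Var}(Z^{\pi_k}-Z^{\pi_k'})}+\mathsf P .$$
Under (1), also $\mathrm{Reg}\le CL^2\tau H\sqrt{nK}+CL^4nH\lambda+\mathsf P$.

(b) With either feedback, in every local joint MDP satisfying (1),
$$\mathrm{Reg}\le CL^2\tau\sqrt{nHK}+CL^4n\lambda+\mathsf P .$$

The proof is in Appendix B.

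**Remark 2.** Suppose $Z^*(s,\pi^*(s))\ge Z^*(s,a)$ almost surely for all $(s,a)$. Each return gap then lies in $[0,H]$, so (1) holds with $\tau=0$ and $\lambda=H$. The sample complexity is of order $1/\varepsilon$ up to logarithms, and the regret is polylogarithmic in $K$, however small the gaps $\Delta$ are.

## 4 Lower Bounds

Let $\mathcal M(\tau)$ be the class of joint MDPs with given $S,A,\gamma$ and $\max_x\sigma(x)\le\tau$. A learner may now make adaptive calls at any state, on new or previously used seeds, before returning a stationary policy.

**Theorem 3** (Limits of replay). Let $S\ge3$.

(a) If $0<\tau^2\le H$ and $N\ge nH$, every learner making at most $N$ calls has expected loss at least $c\tau H\sqrt{n/N}$ on some local member of $\mathcal M(\tau)$. For $K\ge n$, every online learner with either feedback has expected regret at least $c\tau\sqrt{nHK/L}$ on some such member.

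(b) If $S>\lceil H\rceil$ and $\tau^2\le1/H$, every learner using at most $m$ seeds has expected loss at least $c\tau H^{3/2}/\sqrt m$ on some member of $\mathcal M(\tau)$.

(c) Every learner that makes at most $N$ calls and uses each seed at only one state has expected loss at least $cH/\sqrt N$ on some member of $\mathcal M(0)$.

The proof is in Appendix C. Part (a) matches the leading terms of Theorems 1 and 2(b) up to logarithms.

By (b), a method that evaluates all $n$ state-action pairs on every seed needs order $nH^3\tau^2/\varepsilon^2$ calls in the stated regime. As $\varepsilon\to0$, this is $H$ times the optimal cost, up to logarithms. By (c), replays across states are necessary in Theorem 1.

## 5 Conclusion

The covariance of the optimal policy's joint returns determines the minimax cost of learning with a rewindable simulator. Two branches per seed attain this cost when the pairs are well chosen. In local joint MDPs, one counterfactual action per step also gives the optimal leading order of regret.

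## A Proofs of Proposition 1 and Theorem 1

We use three standard concentration facts, each of which fails with probability at most $Ce^{-L}$.

- **(F1)** The empirical frequency of an event in $m$ independent trials satisfies $|\sqrt{\hat p}-\sqrt p|\le C\sqrt{L/m}$, by Bernstein's inequality.
- **(F2)** The sample standard deviation of $m\ge2$ i.i.d. variables in $[-H,H]$ is within $CH\sqrt{L/m}$ of the true one (Maurer & Pontil, 2009).
- **(F3)** For adapted variables in $[0,b]$, the sum and the sum of conditional means are each at most twice the other plus $CbL$, by Freedman's inequality.

All union bounds involve polynomially many events. For large $C_0$ their total failure probability is at most $\delta$, and we work on the complement.

*Proof of Proposition 1.* The reward at time $t$ equals $\xi(x_t,U_t)-\Delta(x_t)+V^*(s_t)-\gamma V^*(s_{t+1})$. Hence
$$Z^\pi=V^*(s_0)+\sum_t\gamma^t\xi(x_t,U_t)-D^\pi,\qquad D^\pi=\sum_t\gamma^t\Delta(x_t)\in[0,H^2].$$
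The $\xi$ terms are martingale differences. Thus $\mathbb ED^\pi=\ell(\pi)$, and $\mathcal E(\pi,\pi')$ is the variance of $Z^\pi-Z^{\pi'}+D^\pi-D^{\pi'}$. Since $\mathbb E(D^\pi-D^{\pi'})^2\le H^2(\ell(\pi)+\ell(\pi'))$, part 1 follows.

The same identity shows that $\sigma^2(s,a)$ is the value of $\mathcal E$ for the two strategies in Definition 2. The strategies $\pi^j$ and $\pi^{j+1}$ agree before time $j$ and then form exactly this pair at $x_j$. This proves part 2.

Let $x_t^j$ be the time-$t$ state-action pair of $\pi^j$. Then $x_t^0$ belongs to $\pi^*$ and $x_t^{t+1}=x_t$. The triangle inequality for $\rho$, Minkowski's inequality and Cauchy–Schwarz give
$$\mathcal E(\pi,\pi^*)^{1/2}\le\sum_j\gamma^j\big(\mathbb E\sigma^2(x_j)\big)^{1/2}\le\big(H\pi[\sigma^2]\big)^{1/2}.$$

In the local case, restrict to points of the form $(s,\pi^*(s))$. There $\rho(x,y)^2=(\operatorname{Var}\xi(x,U)+\operatorname{Var}\xi(y,U))\mathbf 1\{x\ne y\}$, which itself obeys the triangle inequality. The points $x_t^0,\dots,x_t^t$ have this form, so $\rho(x_t^0,x_t)^2\le2\sum_{j\le t}\rho(x_t^j,x_t^{j+1})^2$. Part 2 completes the proof. ∎

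The next lemma gives the properties of the regression. Write $\eta=\hat q-q$.

**Lemma 1.** The function $R$ satisfies the triangle inequality. Suppose also that $V$, the weights $c_z$ and the sample sizes $m_z$ are fixed, that the samples are independent, and that
$$c_z\le\frac{m_z}{\rho_V(z)^2+H^2L/m_z}\quad\text{whenever }c_z>0 .$$
Then each fixed $v\in\mathbb R^{\mathcal X}$ satisfies $|v^\top\eta|\le4\sqrt L\,\|v\|_{\Lambda^{-1}}$ with probability at least $1-2e^{-L}$.

*Proof.* The matrix $\Lambda$ is the Laplacian of a connected network on $\mathcal X$ and one ground vertex, with the ground row and column deleted. Extend $\psi=\Lambda^{-1}(\mathbf 1_x-\mathbf 1_y)$ by zero at the ground. This is the potential of a unit current from $x$ to $y$, so it is minimized at $y$. For every $y'$,
$$R(x,y)+R(y,y')-R(x,y')=2(\psi(y')-\psi(y))\ge0 .$$

For the second claim, write $\|\cdot\|$ for $\|\cdot\|_{\Lambda^{-1}}$. We have
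$$v^\top\eta=\sum_zc_z(v^\top\Lambda^{-1}b_z)(\bar Y_z-b_z^\top q)-\frac{v^\top\Lambda^{-1}q}{nH^2}.$$
The last term is at most $\|v\|$ in absolute value, because $q\in[0,H]^{\mathcal X}$ gives $\|q\|\le nH^2$. The sum has variance at most $\sum_zc_z(v^\top\Lambda^{-1}b_z)^2\le\|v\|^2$. Since $\|b_z\|^2\le1/c_z$, one sample contributes at most $2H\|v\|\sqrt{c_z}/m_z\le2\|v\|/\sqrt L$. Bernstein's inequality bounds the sum by $(\sqrt2+4/3)\sqrt L\|v\|$. ∎

Both algorithms use one consequence of (3). The function $\hat Q$ is the optimal action-value function for the *true* kernel $P$ and the reward $\bar r+e$, where
$$e=\eta+\gamma(\hat P-P)(\hat V-V).\tag{4}$$

*Proof of Theorem 1.* The algorithm makes at most $nm+3n^2m+n^2\le N$ queries. We may assume $m\ge L$, since otherwise the stated bound exceeds $H$ and any policy satisfies it. Put $\kappa=\sqrt{L/m}$ and $T=\lceil HL\rceil$.

Let $Q_0$ be the optimal action-value function of the empirical MDP in Step 1. Hoeffding's inequality and contraction give $\|Q_0-Q^*\|_\infty\le H^2\kappa$. Hence $\rho_V(x,y)\le\rho(x,y)+2H^2\kappa$ for $x\ne y$.

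By (F2), $\theta_z$ is within a constant factor of $\rho_V(z)^2+H^2\kappa^2$. Lemma 1 therefore applies conditionally on Steps 1–3. Step 3 gives $\|b_z\|_{\Lambda^{-1}}^2\le Cn\theta_z/N$. For all $x,y$ we obtain
$$R(x,y)\le\frac{Cn}N\big(\rho(x,y)^2+H^4\kappa^2\big),\qquad|\eta(x)-\eta(y)|\le4\sqrt{LR(x,y)},\qquad\|\eta\|_\infty\le CH\kappa.\tag{5}$$

It follows that $\|\hat q-Q_0\|_\infty\le CH^2\kappa$. Subtracting $Q_0$ from (3) gives $\|\hat V-V\|_\infty\le CH^3\kappa$. By (F1), each row of $\hat P-P$ has $\ell_1$ norm at most $C\sqrt S\kappa$. Thus $\|e-\eta\|_\infty\le C\sqrt SH^3\kappa^2$. Since $\hat\pi$ is optimal for $\bar r+e$,
$$\ell(\hat\pi)\le\hat\pi[\eta]-\pi^*[\eta]+C\sqrt SH^4\kappa^2.$$

Let $x_t^j$ be as in the proof of Proposition 1, with $\pi=\hat\pi$. The times $t\ge T$ contribute at most $CH^2/N$ to $\hat\pi[\eta]-\pi^*[\eta]$. By Cauchy–Schwarz, the earlier times contribute at most
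$$4\Big(LT\ \mathbb E\sum_t\gamma^{2t}R(x_t^0,x_t)\Big)^{1/2}.$$
Now use the triangle inequality for $R$, then (5), then Proposition 1(2):
$$\mathbb E\sum_t\gamma^{2t}R(x_t^0,x_t)\le\mathbb E\sum_t\gamma^{2t}\sum_{j\le t}R(x_t^j,x_t^{j+1})\le\frac{Cn}N\big(\hat\pi[\sigma^2]+H^6\kappa^2\big).$$
As $\kappa^2\le Cn^2L/N$, this proves the first bound in the minimum.

Applying (5) directly to $(x_t^0,x_t)$ gives the same bound with $\mathcal E(\hat\pi,\pi^*)$ in place of $\hat\pi[\sigma^2]$. Proposition 1(1) and the AM–GM inequality then give the second bound, at an additional cost of $CnH^3L^2/N$.

The query count follows from $\hat\pi[\sigma^2]\le H\tau^2+\lambda\ell(\hat\pi)$ and $\operatorname{Var}(Z^{\hat\pi}-Z^{\pi^*})\le H^2$. ∎

## B Proof of Theorem 2

Constants $C$ do not depend on $\alpha$ until the final subsection. Whenever peeks are used, the joint MDP is local.

### B.1 Sampling

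Give each $z$, in each half of each phase, an independent stack of i.i.d. paired outcomes. A twin episode reads the next entry at each visit. With peeks at a pair of distinct states, the two kinds of episode read the two coordinates separately, which is valid by locality. Facts (F1) and (F2) apply to all prefixes of these stacks. The measuring stacks are independent of everything before the measuring half.

Let $\nu_k(z)$ be the expected number of visits to $z$ in a $T$-step twin episode under $\phi_k$. Within a phase, put $\bar N_k=N_0+\sum_{j<k}\nu_j$.

**Lemma 2.** The counts of either half of any phase satisfy
$$\bar N_k/4\le N_k+N_0\le4\bar N_k\qquad(k\le m+1).\tag{6}$$
Moreover, $\mathrm{Reg}\le2\sum\ell(\phi_k)+\mathsf P$, where the sum is over all rounds.

*Proof.* For twin episodes, (6) is (F3) and the regret equals $\sum\ell(\phi_k)$.

For peeks, call $(x,s')$ *accurate* if $|\tilde P(s'|x)-P(s'|x)|\le P(s'|x)/(2T)$. Let $\tilde N(x)$ count earlier real visits to $x$. By (F1), an inaccurate transition has probability at most $CT^2L/\tilde N(x)$ under both kernels. The inaccurate transitions from $x$ therefore have total mass at most $\chi(x)=CST^2L/(\tilde N(x)+TL)$ under both.

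In a given round, let $\mathbb P^0,\mathbb P^1,\mathbb P^2$ be the laws of the pair path in a twin episode, the first episode and the second episode. Call a path accurate if all transitions made from pairs of distinct states are accurate. On accurate paths of at most $T$ steps, $\mathbb P^1$ and $\mathbb P^2$ are within a factor $2$ of $\mathbb P^0$. Decomposing at the first inaccurate step, each law gives the inaccurate paths probability at most
$$p_k=4\,\mathbb E^1\sum_{t<T}\chi(x_t)+4\,\mathbb E^2\sum_{t<T}\chi(y_t).$$

These are real visits. By (F3), $\tilde N(x)+TL$ is comparable to $TL$ plus the cumulative expected number of real visits to $x$. Summing increments over running totals gives a logarithm for each $x$, so $\sum_kp_k\le CnST^2L^2$.

For a path functional $F\in[0,b]$ and $i=1,2$, each of $\mathbb E^0F$ and $\mathbb E^iF$ is at most twice the other plus $bp_k$. Apply this to visit counts and use (F3) to get (6). Apply it to the discounted sum of $\Delta$ over $T$ steps to get the regret bound. The later steps contribute at most $2K\gamma^TH^2\le2H^2$ in total. ∎

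By (6), every $z$ of positive weight receives at least $N_{m+1}(z)/32$ measuring samples. By (F2), Lemma 1 applies to the measuring regression when $c_0$ is small.

### B.2 Changing the Model

Let $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. By (F1), the true and empirical pair kernels at $z$ satisfy $\mathsf h^2\le4u_k(z)$. Write $\hat\phi[F]$ for $\phi[F]$ computed in the empirical model of round $k$.

**Lemma 3.** For a pair policy $\phi$ and $0\le F\le b$, each of $\phi[F]$ and $\hat\phi[F]$ is at most twice the other plus $32H^2b\min\{\phi[u_k],\hat\phi[u_k]\}$. In particular, $\phi[u_k]$ and $\hat\phi[u_k]$ are within a factor $34H^2$ of each other.

*Proof.* Let $P_\phi,\hat P_\phi$ be the induced kernels on $\mathcal X^2$, and let $d,\hat d$ be the normalized discounted occupancy measures. Then $d=(1-\gamma)\mathbf 1_{z_0}+\gamma dP_\phi$, and likewise for $\hat d$. Joint convexity of $\mathsf h^2$, the triangle inequality and data processing give
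$$\mathsf h(d,\hat d)\le\sqrt\gamma\,\big(\mathsf h(dP_\phi,d\hat P_\phi)+\mathsf h(d\hat P_\phi,\hat d\hat P_\phi)\big)\le\sqrt\gamma\,\big(2\sqrt{d(u_k)}+\mathsf h(d,\hat d)\big).$$
Thus $\mathsf h(d,\hat d)^2\le16H^2d(u_k)$, and symmetrically with $\hat d(u_k)$. Conclude using $\big|\sqrt{d(F)}-\sqrt{\hat d(F)}\big|\le\sqrt b\,\mathsf h(d,\hat d)$. ∎

### B.3 One Phase

Say that $(V,g)$ is *$\omega$-accurate* if $0\le V\le H$, $0\le g\le B$, $\min_ag(s,a)=0$ for all $s$, and every strategy satisfies
$$|\pi[g]-\ell(\pi)|+\pi[P(V-V^*)^2]\le\tfrac12\ell(\pi)+\omega.\tag{7}$$
Here $P(V-V^*)^2$ is $P$ applied to the squared function. The initial input is $2H^3$-accurate.

Fix a phase with $\omega$-accurate input. Let $J_k$ be the optimal empirical value in exploring round $k$. Then $J_k\ge0$, because some pair policy keeps $\bar g=0$. Put
$$\bar J=\frac1m\sum_{k\le m}J_k,\qquad\mathcal R=\sum_{k\le m}\ell(\phi_k),\qquad\mathcal V=\sum_{k\le m}\mathcal E(\phi_k).$$

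**Lemma 4** (Cost of exploration). We have $m\bar J+\mathcal R/8\le2m\omega+C\alpha^{-1}L\sqrt{n\mathcal V}+\mathsf P$.

*Proof.* Lemma 3 and (7) give
$$J_k\le2\alpha^{-1}\phi_k[w_k]+CH^2M\phi_k[u_k]-\tfrac14\ell(\phi_k)+\omega.\tag{8}$$
Since $w_k\le B$ and $u_k\le1$, times $t\ge T$ contribute at most $\mathsf P$ in total to the first two terms. Since $\nu_k\le T\le N_0$, we also have
$$\sum_{k,z}\nu_k(z)/\bar N_k(z)\le Cn^2L.\tag{9}$$
Call $z$ *mature* in round $k$ if $\bar N_k(z)\ge132N_0$. By (6) and (9), the $u_k$ terms and the visits to immature pairs also contribute at most $\mathsf P$.

Put $\theta_k=\rho_V^2+H^2L/\bar N_k$, which is nonincreasing in $k$, and define
$$\bar\Lambda_k=\frac I{nH^2}+\sum_{j<k}\ \sum_{z\text{ mature in round }j}\frac{\nu_j(z)}{\theta_j(z)}b_zb_z^\top .$$
For $z$ mature in round $k$, (6) and (F2) give $c_k(z)\ge c\bar N_{k+1}(z)/\theta_k(z)$. Hence the matrix $\Lambda_k$ of round $k$ satisfies $\Lambda_k\succeq c\bar\Lambda_{k+1}$. By concavity of $\log\det$,
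$$\sum_k\sum_{z\text{ mature}}\frac{\nu_k(z)R_k(z)}{\theta_k(z)}\le C\sum_k\operatorname{tr}\big(\bar\Lambda_{k+1}^{-1}(\bar\Lambda_{k+1}-\bar\Lambda_k)\big)\le C\log\frac{\det\bar\Lambda_{m+1}}{\det\bar\Lambda_1}\le CnL .$$

For $x\ne y$,
$$\rho_V(x,y)^2\le2\rho(x,y)^2+4P(V-V^*)^2(x)+4P(V-V^*)^2(y).$$
Therefore (7) and (9) give
$$\sum_k\mathbb E^{\phi_k}\sum_{t<T}\gamma^{2t}\theta_k(z_t)\mathbf 1\{x_t\ne y_t\}\le2\mathcal V+2\mathcal R+8m\omega+\mathsf P .$$
As $R_k$ vanishes on the diagonal, Cauchy–Schwarz yields
$$\sum_k\phi_k[w_k]\le CL\sqrt{n(\mathcal V+\mathcal R+m\omega)}+\mathsf P .$$
Sum (8) over $k$ and apply the AM–GM inequality. ∎

**Lemma 5** (Accuracy of the update). Put $\zeta=\omega+\bar J+HB^2/(\alpha K)$. For sufficiently small $\alpha$, the output $(V',g')$ of the phase is $(\zeta/12)$-accurate.

*Proof.* **Coverage.** For every pair policy $\phi$, Lemma 3 and the size of $M$ give
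$$J_k\ge\frac{\phi[w_k]}{2\alpha}+\frac{M\phi[u_k]}{68H^2}-2\phi[\bar g].$$
The right side is a value in the true MDP on $\mathcal S^2$, where a pair policy attains the maximum. The inequality thus holds for every pair of strategies.

Write $w=w_{m+1}$ and $u=u_{m+1}$. By (F2), $c_k$ is within a constant factor of a nondecreasing function of $N_k$. Hence $w\le Cw_k$, and clearly $u\le u_k$. Averaging over $k$ and using (7), we obtain
$$\phi[w]\le C\alpha(\ell(\phi)+\zeta),\qquad\pi[u]\le\frac{CH^2}M(\ell(\pi)+\zeta).\tag{10}$$
In the second bound $u(x)$ means $u(x,x)$, and we took $\phi=(\pi,\pi)$.

**Pointwise errors.** Lemma 1 gives $|\eta(x)-\eta(y)|\le4w(x,y)$ and $\|\eta\|_\infty\le4H\sqrt{nL}$. By (3), $\|\hat Q\|_\infty\le B/2$. Thus $g'$, $|\hat V-V|$ and $|\hat V-V^*|$ are all at most $B$.

If $(x,x)$ has positive weight, then $\|\mathbf 1_x\|^2_{\Lambda^{-1}}\le1/c_{m+1}(x,x)\le CH^2u(x)$. Otherwise $u(x)\ge1/33$. In both cases $\eta(x)^2\le CB^2u(x)$.

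Let $|F|\le B$, and write $\mathsf h$ for the Hellinger distance between corresponding rows of $\hat P$ and $P$. Then
$$|(\hat P-P)F|\le2\mathsf h\sqrt{PF^2}+B\mathsf h^2\le\alpha PF^2+4(\alpha^{-1}+B)u.\tag{11}$$
The middle expression is at most $CB\sqrt u$. So (4) gives $e^2\le CB^2u$.

**The new reference.** Let $\pi^{(h)}$ follow $\pi$ for $h$ steps and $\hat\pi$ afterwards. Define
$$\Psi(\pi)=\zeta+\sup_{h\ge0}\ell(\pi^{(h)}).$$
This is at least $\zeta+\max\{\ell(\pi),\ell(\hat\pi)\}$, and $\Psi(\pi^{(h)})\le\Psi(\pi)$.

Put $D=\hat V-V^*$. Optimality for the rewards $\bar r$ and $\bar r+e$ gives $\pi^*_s[e]\le D(s)\le\hat\pi_s[e]$, where the subscript denotes the starting state. Hence $D(s)^2\le H(\pi_s^*[e^2]+\hat\pi_s[e^2])$. Using (10) and $\ell(\pi^h)\le\ell(\pi)$,
$$\gamma^h\,\mathbb E^\pi D(s_h)^2\le CHB^2\big(\pi^h[u]+\pi^{(h)}[u]\big)\le\frac{CH^3B^2}M\Psi(\pi).$$
Sum over $1\le h\le T$ and bound the tail by $HB^2/K$. This gives
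$$\pi[PD^2]\le C\alpha\Psi(\pi).\tag{12}$$

**The new gaps.** Apply (11) with $F=\hat V-V$. By (7), (10) and (12), both $\pi[|e-\eta|]$ and $\hat\pi[|e-\eta|]$ are at most $C\alpha\Psi(\pi)$. The first bound of (10), for the pair $(\pi,\hat\pi)$, gives $|\pi[\eta]-\hat\pi[\eta]|\le C\alpha\Psi(\pi)$.

The function $g'$ is the gap function for the reward $\bar r+e$, so $\pi[g']=\hat\pi[\bar r+e]-\pi[\bar r+e]$. Therefore, with $\beta=C\alpha$,
$$|\pi[g']-\ell(\pi)+\ell(\hat\pi)|\le\beta\Psi(\pi).\tag{13}$$

Since $g'\ge0$ vanishes on the actions of $\hat\pi$, we have $\pi^{(h)}[g']\le\pi[g']$. Applying (13) to both strategies gives $\ell(\pi^{(h)})\le\ell(\pi)+2\beta\Psi(\pi)$. For $\beta\le1/4$, it follows that $\Psi(\pi)\le2(\ell(\pi)+\zeta)$. Taking $\pi=\pi^*$ in (13) then gives $\ell(\hat\pi)\le2\beta\zeta$.

Clipping only reduces $|D|$. So (12) and (13) bound the left side of (7) for $(V',g')$ by $C\alpha(\ell(\pi)+\zeta)$. Choose $\alpha$ so that this last constant $C\alpha$ is at most $1/12$. ∎

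### B.4 Summing over Phases

Let $\mathcal V_{\rm tot}$ and $\mathcal R_{\rm tot}$ be the sums of $\mathcal E(\phi_k)$ and $\ell(\phi_k)$ over all rounds. Put $\Gamma=CL\sqrt{n\mathcal V_{\rm tot}}+\mathsf P$, with $\mathsf P\ge H^3$.

The next phase has $m'\le2m$ and $\omega'=\zeta/12$, so Lemmas 4 and 5 give $m'\omega'\le m\omega/2+\Gamma$. By induction, $m\omega\le2\Gamma$ in every phase, and Lemma 4 gives $\mathcal R\le40\Gamma$. There are at most $L$ phases. Hence
$$\mathcal R_{\rm tot}\le CL^2\sqrt{n\mathcal V_{\rm tot}}+\mathsf P .$$

Proposition 1(1) and the AM–GM inequality now give the first bound of (a). For the other bounds, use $\mathcal E(\pi,\pi')\le2\mathcal E(\pi,\pi^*)+2\mathcal E(\pi',\pi^*)$. By Proposition 1(3) and (1),
$$\mathcal V_{\rm tot}\le CH(KH\tau^2+\lambda\mathcal R_{\rm tot}),$$
and the leading factor $H$ is absent in the local case. Solving for $\mathcal R_{\rm tot}$ and applying Lemma 2 completes the proof. Each round needs only linear algebra and planning in an MDP with $S^2$ states, so the running time is polynomial. ∎

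## C Proof of Theorem 3

Unused states are absorbing and pay zero.

**(a) The instances.** Put
$$I=\Big\lfloor\frac{S-1}2\Big\rfloor,\qquad v=\frac{\min\{1,\tau\}}6,\qquad p=\frac1{4\max\{1,\tau^2\}},\qquad\beta=c\sqrt{\frac n{pN}}\le\frac12 .$$
There are $I$ components, each with a good state paying $v$ and a bad state paying $0$. The initial state pays $0$ and moves to the good state of a uniformly random component. A bad state returns to its good state with probability $p$. At the initial state and the bad states, all actions have the same outcome.

At a good state, each action falls to the bad state with probability $p$, except for one special action, which falls with probability $p'=(1-\beta)p$. All these coins are independent, so the model is local. The special actions are drawn uniformly and independently.

The special action is optimal. The value difference between good and bad is
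$$\frac v{1-\gamma+\gamma(p+p')}\ge\frac v{6p}.$$
Every other action at a good state therefore has the same gap $\Delta\ge v\beta/12$.

After a deviation, the two branches separate with probability at most $2p$. They then merge with probability at least $3p/4$ per step, so their time apart has second moment at most $4/p^2$. Thus $\sigma^2\le8v^2/p\le\tau^2$.

**The testing argument.** To include online learners, allow the output to be a strategy that makes up to two more calls per step while it runs. Fix a component $i$ and the special actions of the others. Run the output conditionally on entering $i$. Inspect it $t$ steps after entry, where $t$ is independent and has probability $(1-\gamma)\gamma^t$.

Put $N_1=16N/I$. Let $E_a$ be the event that at least one of the following happens:

- the learner attempts more than $N_1$ calls at the good state of $i$ before its output;
- at the inspection, the strategy is at that state and plays an action other than $a$.

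Stop the experiment as soon as the first alternative occurs. Let $\mathbb P_a$ be its law when $a$ is special, and $\mathbb P_0$ its law when $i$ has no special action. Under $\mathbb P_0$ the good state is occupied with probability at least $1/2$ at every time, whatever the strategy. Hence $A^{-1}\sum_a\mathbb P_0(E_a)\ge1/4$.

Only calls of action $a$ at this good state distinguish $\mathbb P_a$ from $\mathbb P_0$. Each adds at most $3p\beta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$, whether or not its seed was used before. The expected number of calls at this state is at most $N_1+2H\le CN/S$. Pinsker's and Jensen's inequalities give, for small $c$,
$$\frac1A\sum_a\mathbb P_a(E_a)\ge\frac14-\sqrt{\frac{3p\beta^2(N_1+2H)}{2A}}\ge\frac3{16}.$$

Average over $i$ and the other special actions. At most $I/16$ components receive more than $N_1$ calls, so the inspection finds a mistake with probability at least $1/8$. The expected loss is at least $\gamma H\Delta/8\ge c\tau H\sqrt{n/N}$.

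Any online episode is preceded by at most $4KT$ calls. Apply the last bound with $N=4KT$ to each episode under the same prior, and sum over rounds.

**(b)** Take Example 2 with $\mu=\pm c/\sqrt m$. Both models belong to $\mathcal M(\tau)$. For small $c$, the laws of $m$ seeds have total variation distance at most $1/2$. A stationary policy has the same law of inventory levels in both models, so its two losses sum to
$$\frac{|\mu|\tau\sqrt H}2\sum_t\gamma^t\frac{\min\{t,d\}}d\ge\frac{|\mu|\tau H^{3/2}}{16}.$$
Le Cam's two-point argument gives the claim.

**(c)** Take Example 1 with $\mu=\pm c/\sqrt N$ and zero initial reward. Let $U$ have density $4\cos^2(2\pi(u-1/2))$ on $[1/4,3/4]$. All return gaps are deterministic, and the wrong first action costs $\gamma H|\mu|$.

The square root of the density is Lipschitz. A seed used at a single state therefore contributes at most $C\mu^2$ to the squared Hellinger distance between the two models. For small $c$, the transcripts have total variation distance at most $1/2$, and the two-point argument applies again. ∎

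## D Related Work

The closest works are *Beyond Marginals* and Kaya et al. (2026a;b). They introduce joint transitions, joint moments and return gaps, and study the convergence of Bellman recursions. To our knowledge, no earlier sample complexity or regret bound for MDP control is governed by these gap variances.

Common random numbers are classical in simulation (Glasserman & Yao, 1992) and in policy search (Ng & Jordan, 2000). Surio et al. (2026) analyze the variance reduction from twin rollouts in credit assignment. For bandits, Saad et al. (2023) obtain guarantees in terms of variances of differences between jointly sampled arms. Narang et al. (2024) estimate policy differences in MDPs from ordinary trajectories. Wang et al. (2024) show that marginal distributional RL yields bounds in terms of return variances.

Several tools are borrowed. Proposition 1 is a pathwise form of the performance difference lemma (Kakade & Langford, 2002). The link between least squares on graphs and effective resistance is classical (Barooah & Hespanha, 2007), as is the resistance metric (Klein & Randić, 1993). Xu (2019) studies optimal designs for pairwise differences. The new step in Theorem 1 is to apply the resistance triangle inequality along the chain of hybrid strategies.

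Reference values follow Sidford et al. (2018). Playing the most uncertain pair is familiar from dueling bandits (Di et al., 2024), and the two-sided comparison in (7) follows the epoch analysis of Agarwal et al. (2014). The two-state components in Appendix C come from Jaksch et al. (2010).

## E Limitations

The additive terms are not optimized, and $\mathsf P$ has high degree. The matching rates therefore describe small $\varepsilon$ and large $K$. They are minimax rates over $\mathcal M(\tau)$, and we do not claim optimality on each instance.

For couplings that are not local, the regret bound in terms of $\tau$ exceeds the lower bound by $\sqrt H$. Whether twin episodes can close this gap remains open. All results are tabular.
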